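# A Short Proof of the Score Law of Bootstrap LSSVM Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging least squares support vector machines (LSSVMs) over subsets of the data is a basic ensemble method. Tiomoko et al. (2025) state that, for concentrated data in high dimension, its decision score is asymptotically Gaussian with an explicit mean and variance. We derive the mean, the variance and the limit law from one Stein identity, obtained by removing one sample at a time. The proof needs no equivalent for products of resolvents and no central limit theorem for projections. The Gaussian claim needs a correction: the score behaves like a fixed projection of the test point plus an independent Gaussian, and uniform noise gives a counterexample to the claim as printed. Under the original assumptions, we prove the mean and variance formulas in all cases, and the Gaussian limit in every case where it is true.

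## 1 INTRODUCTION

Bagging (Breiman, 1996) trains a predictor on several subsets of the data and averages the results. When the dimension $d$ is comparable to the sample size $n$, the fluctuations of each predictor do not vanish, and the classification error depends on the whole law of the averaged score.

Theorem 4.1 of Tiomoko et al. (2025), which we call *the source*, describes this law for LSSVMs. Its derivation imports three results: a deterministic equivalent of the resolvent $Q$ for the mean, an equivalent of $QAQ$ for the variance, and a central limit theorem for projections. *Can one elementary computation give all three conclusions?*

We show that it can. Subtract from the score its projection on a deterministic vector, and call the remainder $S$. Given the test point, $S$ satisfies $\mathbb E[Sf(S)]\approx\kappa\,\mathbb E[f'(S)]$. The choices $f(s)=1$, $s$ and $e^{\mathrm its}$ give the mean, the variance and the law.

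**Contributions.**

1. **A short, complete proof.** Beyond textbook facts, it uses only Burkholder's martingale inequality. The resolvent estimate is proved as well.
2. **The original generality.** We assume concentration of each sample only, with any exponent $q>0$. Covariances may be singular and class means unbounded. Subsets may differ in size and penalty.
3. **The exact range of the Gaussian limit.** The printed claim is false in general (Section 5.1). We prove it under a condition that is both necessary and sufficient.

**Relation to prior work.** The mean and variance formulas are the source's. The form of the corrected limit appears, under other hypotheses, in Mai and Liao (2025), Yaakoubi et al. (2026) and Zhang et al. (2026). Our contribution is the proof.

Section 2 reviews the literature, Section 3 fixes the model, and Section 4 states the theorem. Section 5 discusses it and Section 6 concludes. The supplement contains the proof.

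**Notation.** Norms are Euclidean for vectors and operator norms for matrices. The indices $k,\ell\in\{1,2\}$ denote classes, $i,j$ samples, and $b$ subsets. For a random scalar, vector or matrix, $U=O(a)$ means
$$(\mathbb E\|U\|^p)^{1/p}\le \Gamma_p\,a\qquad\text{for every }p\ge1,$$
uniformly in large $n$ and in the sample index. We write $U\simeq V$ when $U-V=O(\varepsilon)$, with $\varepsilon\to0$ defined in Assumption 3.1. These bounds multiply (Hölder), and are preserved by averages (Minkowski) and conditional expectations (Jensen).

## 2 RELATED WORK

**Deterministic equivalents.** The source takes the equivalent of $Q$ from Louart and Couillet (2018), and refers to Tiomoko et al. (2020) for $QAQ$. For Gaussianity it appeals to results such as that of Klartag (2007). These concern *most* directions, and the trained weight vector need not be among them.

**Non-Gaussian score laws.** Mai and Liao (2025) obtain a projection plus a Gaussian for mixtures with independent factors and a common covariance. Yaakoubi et al. (2026) obtain this form for concentrated data, together with the Gaussianity criterion of Theorem 4.1(iii) below. They assume that the estimator is asymptotically Gaussian.

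**Central limit theorems for estimators.** Louart (2026) proves a standardized central limit theorem for nondegenerate deterministic projections of regularized M-estimators. To use it here, one would still have to pass to a random direction and identify the moments. Zhang et al. (2026) prove the score law given the test point, which is the formulation we use. They assume a Poincaré inequality, and use a Stein kernel and a Hamilton–Jacobi interpolation. Their result allows nonsmooth penalties but excludes the squared loss.

**Contrast with our work.** We treat only the squared loss, for which removing a sample is an exact operation. The individual devices are classical:

- Stein's identity (Stein, 1972), in the characteristic function form of Tikhomirov (1980). Chatterjee (2008) develops Stein's method by perturbing one variable at a time.
- Leave-one-out residuals (El Karoui et al., 2013).
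- Concentration of quadratic forms from Lipschitz concentration (El Karoui, 2009).
- The resolvent computation of Louart and Couillet (2018) and the scaling argument of Yates (1995), which Lemma A.2 condenses.

The simplification comes from Lemma A.3, which proves normality and computes the variance together.

## 3 PRELIMINARIES

### 3.1 The Base Classifier

Class $\mathcal C_k$ carries the label $\tilde y_k=(-1)^k$. Given $N$ samples $(x_i,y_i)$ and a fixed $\lambda>0$, the LSSVM weight vector is
$$\omega=\frac1N\,Q\sum_i y_ix_i,\qquad Q=\Big(\Lambda+\frac1N\sum_i x_ix_i^\top\Big)^{-1},\qquad \Lambda=\lambda I_d .$$

### 3.2 The Ensemble

As specified in the source's supplement, the $n$ training samples are partitioned into $m$ subsets. Subset $b$ has size $N_b$ and penalty $\lambda_b$, and produces $\omega^{(b)}$. The score of an independent test point $x$ is
$$g(x)=\frac1m\sum_{b=1}^m x^\top\omega^{(b)} .$$
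The source's formulas concern *equal subsets*, meaning $N_b=n/m$ and $\lambda_b=\lambda$.

### 3.3 Growth Rate and Data Assumptions

**Assumption 3.1 (Proportional growth).** The number $m$ is bounded, and $d/n$ and each $N_b/n$ have positive finite limits. The number $N_{b,k}$ of class-$k$ samples in subset $b$ satisfies $N_{b,k}/N_b\to c_k>0$. We set
$$\varepsilon=n^{-1/2}+\max_{b,k}|N_{b,k}/N_b-c_k| .$$

**Assumption 3.2 (Concentration).** The samples are independent. A training or test sample $z$ of class $k$ has mean $\mu_k$ and covariance $\Sigma_k$. There are constants $\Gamma,\sigma,q>0$, independent of $n$, such that every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$ satisfies
$$\mathbb P\big(|\varphi(z)-\mathbb E\varphi(z)|\ge t\big)\le \Gamma e^{-(t/\sigma)^q},\qquad t>0 .$$

We write $C_k=\Sigma_k+\mu_k\mu_k^\top$.

**Interpretation.** We use Assumption 3.2 only through $\varphi(z)-\mathbb E\varphi(z)=O(1)$. In particular $\Sigma_k=O(1)$. The labels and the partition are held fixed. For a uniformly random partition, $\varepsilon\to0$ in probability, and the results apply conditionally on the partition.

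## 4 LIMIT LAW OF THE DECISION SCORE

### 4.1 Deterministic Equivalents

Consider one subset, of size $N$. For $s\in[0,\infty)^2$ put
$$\bar Q(s)=\Big(\Lambda+\sum_k\frac{c_kC_k}{1+s_k}\Big)^{-1},\qquad T_k(s)=\frac1N\operatorname{Tr}\big(C_k\bar Q(s)\big).$$
The map $T$ is continuous, nondecreasing and bounded, so its iterates from $0$ converge to a fixed point $\delta=T(\delta)$. Uniqueness is shown in the proof of Lemma A.2. With $\bar Q=\bar Q(\delta)$, define
$$a=\sum_k\frac{c_k\tilde y_k\mu_k}{1+\delta_k},\qquad \bar\omega=\bar Qa,$$
$$\tilde V_{\ell k}=\frac1N\operatorname{Tr}(\Sigma_\ell\bar Q\Sigma_k\bar Q),\qquad \tilde A=\operatorname{diag}\Big(\frac{c_k}{(1+\delta_k)^2}\Big),\qquad G=\tilde V\tilde A .$$

The $2\times2$ matrix $G$ has nonnegative entries. Since $\sum_k c_k\Sigma_k/(1+\delta_k)\preceq\bar Q^{-1}$, we have $G(\mathbf 1+\delta)\le\delta$ entrywise, that is, $\mathbf 1\le(I_2-G)(\mathbf 1+\delta)$. Multiplying by $G^j$ and summing over $j$ shows that $\sum_{j\ge0}G^j=(I_2-G)^{-1}$ converges, with
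$$(I_2-G)^{-1}\mathbf 1\le\mathbf 1+\delta. \tag{1}$$

The squared risk of a vector $v$ on class $k$ is $R_k(v)=1-2\tilde y_k\mu_k^\top v+v^\top C_kv$. Set
$$\begin{pmatrix}\tau_1^2\\ \tau_2^2\end{pmatrix}=(I_2-G)^{-1}G\begin{pmatrix}R_1(\bar\omega)\\ R_2(\bar\omega)\end{pmatrix}. \tag{2}$$
For the ensemble, compute these quantities on each subset and put
$$\bar w=\frac1m\sum_b\bar\omega^{(b)},\qquad \nu_\ell^2=\frac1{m^2}\sum_b\big(\tau_\ell^{(b)}\big)^2,$$
$$\mathfrak m_\ell=\mu_\ell^\top\bar w,\qquad \sigma_\ell^2=\bar w^\top\Sigma_\ell\bar w+\nu_\ell^2 .$$

### 4.2 Main Result

The assumptions do not force these parameters to converge. We therefore call a variable *asymptotically* $\mathcal N(\alpha,\beta^2)$ when the difference of the two characteristic functions tends to zero pointwise. For bounded parameters, this means convergence in distribution along every subsequence on which they converge.

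**Theorem 4.1 (Law of the score).** Under Assumptions 3.1 and 3.2, let $x$ be a test point of class $\ell$. Then $\mathfrak m_\ell$ and $\sigma_\ell$ are bounded, and the following hold.

(i) $\mathbb E\,g(x)\simeq\mathfrak m_\ell$ and $\operatorname{Var}g(x)\simeq\sigma_\ell^2$.

(ii) For each fixed $t\in\mathbb R$,
$$\mathbb E\big[e^{\mathrm itg(x)}\mid x\big]\simeq\exp\big(\mathrm it\,x^\top\bar w-t^2\nu_\ell^2/2\big).$$
Thus $g(x)$ has asymptotically the law of $x^\top\bar w+\nu_\ell Z$, with $Z\sim\mathcal N(0,1)$ independent of $x$.

(iii) The score $g(x)$ is asymptotically $\mathcal N(\mathfrak m_\ell,\sigma_\ell^2)$ if and only if $x^\top\bar w$ is asymptotically $\mathcal N(\mathfrak m_\ell,\bar w^\top\Sigma_\ell\bar w)$.

For equal subsets, the parameters are those of the source, evaluated at the subset size $N=n/m$.

**Mean.** With $M=[\mu_1|\mu_2]$, $D_c=\operatorname{diag}(c_k)$ and $D_\delta=\operatorname{diag}(1/(1+\delta_k))$, the definition reads
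$$\mathfrak m_\ell=\tilde y^\top D_cD_\delta M^\top\bar Q\mu_\ell .$$

**Variance.** Following the source, let $d^{(\ell)}$ be column $\ell$ of $(I_2-G)^{-1}\tilde V$, and set
$$K_\ell=\bar Q\Sigma_\ell\bar Q+\sum_k\tilde A_{kk}d_k^{(\ell)}\bar QC_k\bar Q,\qquad \delta_k'=\frac1N\operatorname{Tr}(\Sigma_kK_\ell).$$
Expanding (2), as in Section A.6, gives
$$\sigma_\ell^2\simeq\frac1m\sum_k\tilde A_{kk}\delta_k'+\frac1m\,a^\top K_\ell a-\frac2m\sum_k\tilde A_{kk}\delta'_k\,\tilde y_k\mu_k^\top\bar\omega+\frac{m-1}{m}\,\bar\omega^\top\Sigma_\ell\bar\omega. \tag{3}$$
These are the source's four terms, in order. The source leaves some symbols and normalizations implicit. In agreement with its isotropic computation, we read them as $\bar V_\ell=K_\ell$, $D_{\delta'}=\operatorname{diag}(\delta_k'/(1+\delta_k)^2)$ and $V_\ell=D_cD_{\delta'}$.

### 4.3 Classification Error

**Remark 4.1.** Let $\Phi$ be the standard normal distribution function. If $\nu_1,\nu_2$ stay away from zero, the error at a fixed threshold $\eta$ is
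$$c_1\,\mathbb E_{x\in\mathcal C_1}\Phi\Big(\frac{x^\top\bar w-\eta}{\nu_1}\Big)+c_2\,\mathbb E_{x\in\mathcal C_2}\Phi\Big(\frac{\eta-x^\top\bar w}{\nu_2}\Big)+o(1).$$
Indeed, by tightness we may pass to subsequences along which $\nu_\ell$ and the law of $x^\top\bar w$ converge. By (ii), $g(x)$ and $x^\top\bar w+\nu_\ell Z$ then have the same limit, which has a density. If the condition in (iii) holds for both classes, the error is
$$c_1\Phi\Big(\frac{\mathfrak m_1-\eta}{\sigma_1}\Big)+c_2\Phi\Big(\frac{\eta-\mathfrak m_2}{\sigma_2}\Big)+o(1).$$

## 5 DISCUSSION

### 5.1 A Non-Gaussian Example

Take equal subsets and $x=\tilde y_\ell e_1+u$, where $u$ has independent coordinates uniform on $[-\sqrt3,\sqrt3]$. Each coordinate equals $\sqrt3(2\Phi(\zeta)-1)$ for a standard normal $\zeta$. The whole data matrix is therefore a Lipschitz image of a Gaussian one. Assumption 3.2 holds with $q=2$, as does the stronger matrix assumption in the source's supplement.

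Here $C_1=C_2=I_d+e_1e_1^\top$, so $\delta_1=\delta_2=O(1)$ and
$$\bar w=\beta e_1,\qquad \beta=\frac1{2+\lambda(1+\delta_1)} .$$
Every subsequence has a further subsequence along which $\beta\to\beta_*>0$ and $\nu_\ell\to\nu_*$. By (ii), the characteristic function of $g(x)$ then tends to
$$e^{\mathrm it\tilde y_\ell\beta_*}\;\frac{\sin(\sqrt3\beta_*t)}{\sqrt3\beta_*t}\;e^{-t^2\nu_*^2/2}.$$
This function has real zeros, and a Gaussian characteristic function has none. Hence **no subsequence of the scores converges to a Gaussian**, and the condition in (iii) cannot be dropped.

### 5.2 Gaussian Examples

Suppose $x=\mu_\ell+\Sigma_\ell^{1/2}u$. The condition in (iii) holds in each of the following cases, so the source's conclusion holds there.

- The vector $u$ is standard Gaussian, as in the source's synthetic experiments.
- The vector $u$ is uniform on the sphere of radius $\sqrt d$. By rotation invariance, the condition reduces to the asymptotic normality of one coordinate.
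- The entries of $u$ are independent and standardized with bounded third absolute moments, and $\|\Sigma_\ell^{1/2}\bar w\|_\infty\to0$. Here Lyapunov's theorem applies.

### 5.3 Why the Proof Is Short

Expanding $\mathbb E\,g(x)^2$ directly produces a sum over pairs of samples and two random resolvents. In Lemma A.3 the normal equations replace one resolvent by the deterministic $\bar Q$, and only a single sum remains. The variance is then linear in the risks, and each risk equals $R_k(\bar\omega)$ plus a variance. This is the $2\times2$ system (2). Replacing the second factor $S$ in $\mathbb E S^2$ by $f(S)$ costs one Taylor expansion and gives the law.

## 6 CONCLUSION

One leave-one-out identity gives the mean, variance and law of the ensemble score. The source's moment formulas hold for all concentrated data. Its Gaussian limit holds exactly when one explicit projection of the test point is asymptotically Gaussian. Overlapping subsets would add covariance terms to (3), and are a natural next case.

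---

# Supplementary Materials

## A Proof of Theorem 4.1

We use the following form of Burkholder's (1973) inequality. For martingale differences $D_i$ and $p\ge2$,
$$\Big\|\sum_iD_i\Big\|_{L^p}\le\Gamma_p\Big(\sum_i\|D_i\|_{L^p}^2\Big)^{1/2}. \tag{4}$$

Until the end of Section A.5 we work with one subset, of size $N$. Let $Q_i$ and $\omega_i$ be $Q$ and $\omega$ with sample $i$ omitted from the sums, keeping the factor $1/N$. Let $\mathbb E_i$ integrate over $x_i$ only. In a formula about a single sample $i$, the letter $k$ denotes its class.

### A.1 A priori bounds

We first arrange that
$$\mu_k,\ \delta,\ Q,\ Q_i=O(1),\qquad \bar Q(s)=O(1)\ \text{ for bounded } s. \tag{5}$$
If the means are bounded, this is immediate, since all these matrices are $\preceq I_d/\lambda$.

*Unbounded means.* Let $H=I_d+\mu_1\mu_1^\top+\mu_2\mu_2^\top$. Replace every sample $z$ by $H^{-1/2}z$, and $\Lambda$ by $\lambda H^{-1}$. This preserves Assumption 3.2, the scores, $x^\top\bar w$ and all scalars of Section 4. The new means have norm at most one. Each $P\in\{Q,Q_i,\bar Q(s)\}$ becomes $H^{1/2}PH^{1/2}$, whose norm is at most $1/\lambda+\sum_k\mu_k^\top P\mu_k$. We bound this in the old coordinates, using the fact that $P^{-1}\succeq\alpha uu^\top$ implies $u^\top Pu\le1/\alpha$.

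- For $P=\bar Q(s)$, we get $\mu_k^\top P\mu_k\le(1+s_k)/c_k$. Consequently $\delta_k\le\frac{\operatorname{Tr}\Sigma_k}{N\lambda}+\frac{1+\delta_k}{Nc_k}$, so $\delta=O(1)$.
- For $P=Q$ or $Q_i$ and either class $k$, let $u$ be the average of the class-$k$ samples in $P$. For large $n$, Cauchy–Schwarz gives $P^{-1}\succeq(c_k/2)uu^\top$. By (4), each coordinate of $u-\mu_k$ is $O(N^{-1/2})$. Hence $\mu_k^\top P\mu_k\le4/c_k+2\|u-\mu_k\|^2/\lambda=O(1)$.

This proves (5). Nothing below requires $\Lambda$ to be a multiple of the identity.

Finally, $u=\frac1N\sum_iy_ix_i$ satisfies $Q^{-1}\succeq uu^\top$, so $\|\omega\|^2\le\|Q\|\,u^\top Qu\le\|Q\|$. The same argument applies to $\omega_i$. Thus $\omega$, $\omega_i$ and $\bar\omega$ are all $O(1)$.

### A.2 Consequences of concentration

**Lemma A.1.** Let $z$ be a training or test sample of class $k$, and let $\mathbb E_z$ integrate over $z$ only.

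(a) We have $z=O(\sqrt N)$. If a vector $v=O(\alpha)$ is independent of $z$, then $v^\top z=O(\alpha)$.

(b) If a matrix $B=O(1)$ is independent of $z$, then $\frac1Nz^\top Bz\simeq\frac1N\operatorname{Tr}(BC_k)$.

(c) For any scalar $\rho=O(\alpha)$, which may depend on $z$, both $\mathbb E_z[\rho z]$ and $\mathbb E_z[\rho zz^\top]$ are $O(\alpha)$.

(d) Let $F$ be a function of the training samples. If $F-F_i=O(1/N)$ for each $i$, where $F_i$ does not depend on $x_i$, then $F\simeq\mathbb EF$.

*Proof.* (a) Condition on $v$ and apply Assumption 3.2 to the linear form. Summing the squared coordinates gives $\|z\|^2=O(N)$.

(b) Condition on $B$, symmetrize, split into positive and negative parts, and rescale. We may then assume $0\preceq B\preceq I_d$. The function $L=\|B^{1/2}z\|$ is 1-Lipschitz, so
$$L^2-(\mathbb EL)^2=(L-\mathbb EL)(L+\mathbb EL)=O(\sqrt N).$$
Subtract the expectation and divide by $N$.

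(c) For unit vectors $u,v$, Cauchy–Schwarz and (a) bound $|\mathbb E_z[\rho\,u^\top z]|$ and $|\mathbb E_z[\rho\,(u^\top z)(v^\top z)]|$ by a constant times $(\mathbb E_z|\rho|^2)^{1/2}$. Take the supremum over $u,v$.

(d) The martingale differences of $F$ are $\mathbb E[(1-\mathbb E_i)(F-F_i)\mid x_1,\dots,x_i]=O(1/N)$. Apply (4). ∎

Below, (a)–(d) refer to this lemma.

### A.3 The resolvent

**Lemma A.2.** For deterministic $B=O(1)$,
$$\frac1Nx_i^\top Q_iBx_i\simeq\frac1N\operatorname{Tr}(\bar QBC_k).$$
In particular, $\Delta_i:=\frac1Nx_i^\top Q_ix_i\simeq\delta_k$.

*Proof.* The Sherman–Morrison formula gives
$$Qx_i=\frac{Q_ix_i}{1+\Delta_i},\qquad Q_i-Q=\frac{Q_ix_ix_i^\top Q_i}{N(1+\Delta_i)} .$$
The last matrix has rank one and is $O(1)$, so (d) applies to $\frac1N\operatorname{Tr}(QBC_k)$. Together with (b), this proves the claim with $\mathbb EQ$ in place of $\bar Q$. In particular $\Delta_i\simeq s_k:=\frac1N\operatorname{Tr}(C_k\mathbb EQ)$, and $0\le s_k=O(1)$. It remains to prove $\mathbb EQ\simeq\bar Q$.

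By (c), the two identities above give
$$\mathbb E_i[Qx_ix_i^\top]\simeq \frac{Q_iC_k}{1+s_k},\qquad \mathbb EQ_i\simeq\mathbb EQ .$$
Taking expectations in $I_d=Q\Lambda+\frac1N\sum_iQx_ix_i^\top$ therefore yields $I_d\simeq(\mathbb EQ)\,\bar Q(s)^{-1}$. Hence $\mathbb EQ\simeq\bar Q(s)$, and $\gamma:=\max_k|s_k-T_k(s)|=O(\varepsilon)$.

Let $\theta\ge1$ be the largest of the four ratios $\big(\frac{1+s_k}{1+\delta_k}\big)^{\pm1}$. Then
$$\theta^{-1}\bar Q\preceq\bar Q(s)\preceq\theta\bar Q,\qquad\text{so}\qquad \theta^{-1}\delta_k\le T_k(s)\le\theta\delta_k .$$
At a class attaining $\theta$, either $\theta-1=s_k-\theta\delta_k\le\gamma$, or $\theta-1=\delta_k-\theta s_k\le\theta\gamma$. Thus $\theta\le1/(1-\gamma)$ for large $n$, and $\bar Q(s)\simeq\bar Q$. With $\gamma=0$, the same comparison shows that the fixed point is unique. ∎

### A.4 A Stein identity for the score

For a test point $x$ of class $\ell$, set
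$$S=x^\top(\omega-\bar\omega),\qquad \kappa_\ell=\sum_kG_{\ell k}\,\mathbb ER_k(\omega).$$
Both are $O(1)$.

**Lemma A.3.** Uniformly over $C^2$ functions $f:\mathbb R\to\mathbb C$ with $|f(0)|,\|f'\|_\infty,\|f''\|_\infty\le1$,
$$\mathbb E[Sf(S)\mid x]\simeq\kappa_\ell\,\mathbb E[f'(S)\mid x].$$

*Proof.* **Step 1: remove one sample.** Let $r_i=y_i-x_i^\top\omega$. Subtracting the normal equations of $\omega$ and $\omega_i$ gives the first identity below. Multiplying it by $x_i^\top$ gives the second:
$$\omega-\omega_i=\frac{r_i}NQ_ix_i,\qquad r_i=\frac{y_i-x_i^\top\omega_i}{1+\Delta_i}\simeq\frac{y_i-x_i^\top\omega_i}{1+\delta_k}. \tag{6}$$
The approximation uses (a) and Lemma A.2. In particular $r_i=O(1)$ and $\omega-\omega_i=O(N^{-1/2})$.

For either risk $R\in\{R_1,R_2\}$, Taylor's formula and (a) give
$$R(\omega)-R(\omega_i)=\frac{r_i}N\big(Q_i\nabla R(\omega_i)\big)^\top x_i+O(1/N)=O(1/N). \tag{7}$$
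By (d), $R(\omega_i)\simeq\mathbb ER(\omega)$. Hence (6) yields
$$\mathbb E_i[r_i^2]\simeq\frac{R_k(\omega_i)}{(1+\delta_k)^2}\simeq\frac{\mathbb ER_k(\omega)}{(1+\delta_k)^2}. \tag{8}$$

**Step 2: center the normal equations.** These read $\frac1N\sum_ir_ix_i=\Lambda\omega$. By (6) and (c),
$$\mathbb E_i[r_ix_i]\simeq\frac{\tilde y_k\mu_k-C_k\omega_i}{1+\delta_k}\simeq\frac{\tilde y_k\mu_k-C_k\omega}{1+\delta_k}.$$
Average over $i$ and subtract:
$$\frac1N\sum_i\big(r_ix_i-\mathbb E_i[r_ix_i]\big)\simeq\bar Q^{-1}\omega-a=\bar Q^{-1}(\omega-\bar\omega).$$
The error vector is independent of $x$. By (a), we may therefore multiply by $x^\top\bar Q$ and obtain
$$S\simeq\sum_i\xi_i,\qquad \xi_i=\frac1Nx^\top\bar Q\big(r_ix_i-\mathbb E_i[r_ix_i]\big),\qquad \mathbb E_i\xi_i=0. \tag{9}$$

**Step 3: expand $f$.** Let $S_i=x^\top(\omega_i-\bar\omega)$, which does not depend on $x_i$. By (a), (c) and (6),
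$$\xi_i=\frac{r_i}Nx^\top\bar Qx_i+O(1/N),\qquad S-S_i=\frac{r_i}Nx_i^\top Q_ix,$$
and both quantities are $O(N^{-1/2})$. Thus $f(S)=f(S_i)+f'(S_i)(S-S_i)+O(1/N)$. Since $\mathbb E_i[\xi_if(S_i)]=0$,
$$N\,\mathbb E_i[\xi_if(S)]\simeq f'(S_i)\,\frac1Nx^\top B_ix,\qquad B_i=\bar Q\;\mathbb E_i[r_i^2x_ix_i^\top]\;Q_i. \tag{10}$$

The matrix $B_i$ is independent of $x$, and is $O(1)$ by (c). We apply concentration twice: (b) to the test point, and then Lemma A.2 to the training point. This gives
$$\frac1Nx^\top B_ix\simeq\frac1N\operatorname{Tr}(B_iC_\ell)=\mathbb E_i\Big[r_i^2\,\frac1Nx_i^\top Q_iC_\ell\bar Qx_i\Big]\simeq\tilde V_{\ell k}\,\mathbb E_i[r_i^2].$$
In the last step we replaced $C_\ell,C_k$ by $\Sigma_\ell,\Sigma_k$ in $\frac1N\operatorname{Tr}(\bar QC_\ell\bar QC_k)$. These are bounded rank-one changes, which cost $O(1/N)$.

Insert this and (8) in (10), use $f'(S_i)\simeq f'(S)$, and average over $i$:
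$$\sum_i\mathbb E_i[\xi_if(S)]\simeq\kappa_\ell f'(S).$$
Take expectations given $x$. Since $f(S)=O(1)$, (9) finishes the proof. ∎

### A.5 Mean, variance and distribution of the score

We apply Lemma A.3 three times.

**Mean.** The choice $f=1$ gives $\mathbb E[S\mid x]\simeq0$.

**Variance.** The choice $f(s)=s$ gives $\mathbb E[S^2\mid x]\simeq\kappa_\ell$. Hence, for both classes,
$$\mathbb ER_\ell(\omega)=\mathbb E\big(\tilde y_\ell-x^\top\bar\omega-S\big)^2\simeq R_\ell(\bar\omega)+\kappa_\ell .$$
The definition of $\kappa_\ell$ now reads $\kappa_\ell\simeq\sum_kG_{\ell k}\big(R_k(\bar\omega)+\kappa_k\big)$. By (1), $(I_2-G)^{-1}=O(1)$. Comparing with (2) gives $\kappa_\ell\simeq\tau_\ell^2$.

**Distribution.** Let $\phi(t)=\mathbb E[e^{\mathrm itS}\mid x]$. The choice $f(s)=e^{\mathrm its}/(1+t^2)$ gives
$$\phi'(t)+t\tau_\ell^2\phi(t)=O\big((1+t^2)\varepsilon\big),$$
uniformly in $t$. Integrating the derivative of $e^{t^2\tau_\ell^2/2}\phi(t)$ from $\phi(0)=1$ gives $\phi(t)\simeq e^{-t^2\tau_\ell^2/2}$ for each fixed $t$.

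**The ensemble.** Write $g(x)=x^\top\bar w+U$, with $U=\frac1m\sum_bS^{(b)}$. The subsets are disjoint, so the $S^{(b)}$ are independent given $x$. Therefore
$$\mathbb E[U\mid x]\simeq0,\qquad \mathbb E[U^2\mid x]\simeq\nu_\ell^2,\qquad \mathbb E[e^{\mathrm itU}\mid x]\simeq e^{-t^2\nu_\ell^2/2}.$$
Since $x^\top\bar w$ and $\nu_\ell$ are $O(1)$, this proves the boundedness claim, (i) and (ii). Taking expectations in (ii) gives
$$\mathbb Ee^{\mathrm itg(x)}-e^{\mathrm it\mathfrak m_\ell-t^2\sigma_\ell^2/2}\simeq e^{-t^2\nu_\ell^2/2}\Big(\mathbb Ee^{\mathrm itx^\top\bar w}-e^{\mathrm it\mathfrak m_\ell-t^2\bar w^\top\Sigma_\ell\bar w/2}\Big).$$
The prefactor is at most one and stays away from zero. This proves (iii), and Theorem 4.1. ∎

**Remark A.1 (Conditioning on the training set).** For fixed $t$, the real and imaginary parts of $v\mapsto\mathbb Ee^{\mathrm itx^\top v}$ have bounded gradient and Hessian, by (c). The computation (7) therefore applies to them at the ensemble weight vector. Then (d) gives $\mathbb E[e^{\mathrm itg(x)}\mid\text{training set}]\simeq\mathbb Ee^{\mathrm itg(x)}$. The same limit law thus holds, in probability, given the training set.

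### A.6 The four-term variance formula

For equal subsets, $\sigma_\ell^2=\bar\omega^\top\Sigma_\ell\bar\omega+\tau_\ell^2/m$. The matrix $(I_2-G)^{-1}\tilde V=\tilde V+\tilde V\tilde A\tilde V+\cdots$ is symmetric, so (2) becomes
$$\tau_\ell^2=\sum_k\tilde A_{kk}d_k^{(\ell)}\big(1-2\tilde y_k\mu_k^\top\bar\omega+\bar\omega^\top C_k\bar\omega\big).$$
The definition of $K_\ell$ gives
$$\sum_k\tilde A_{kk}d^{(\ell)}_k\,\bar\omega^\top C_k\bar\omega=a^\top K_\ell a-\bar\omega^\top\Sigma_\ell\bar\omega,$$
$$\delta_k'=\tilde V_{k\ell}+(Gd^{(\ell)})_k+O(1/N)=d_k^{(\ell)}+O(1/N).$$
Substituting these two relations proves (3). ∎
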